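\documentclass[english]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed Stochastic Optimization in Networks with Near-Minimal Informational Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bits the $N$ nodes of a network must exchange in order to maximize the sum of their utilities. Every utility may depend on the actions of all nodes, and a node has only noisy numerical observations of its own utility. For arbitrary bounded concave local utilities, we prove that the answer is $N^{2}$ bits in total, up to factors polylogarithmic in $N/\epsilon$, where $\epsilon$ is the accuracy. Solving the whole problem thus costs about as much as exchanging the local gradients once. The best previous bound was of order $N^{3}$, even for nodes that know their utilities exactly. Our protocol needs neither smoothness nor strong concavity, and its running time has the optimal order $\epsilon^{-2}$ up to logarithms. With $d$ action variables it uses $\widetilde{O}(Nd+d^{2})$ bits, which also determines the broadcast communication complexity of nonsmooth convex optimization with $N\geq d$ parties, up to logarithms. A second protocol attains the same bound over point-to-point links, by letting the physical system evaluate quantities that would be too costly to communicate. The lower bound allows the nodes to signal through their actions.
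\end{abstract}

\section{Introduction}

In many networks, the performance seen by one node depends on what all the others do. A transmitter that raises its power degrades the links around it, a flow that changes its route delays other flows, and a wind turbine casts a wake on the turbines behind it. The nodes want to maximize the sum of their utilities. They usually have no reliable model of these effects, and the signaling that they spend on coordination is taken from the resources that they are trying to use well.

Li and Assaad \cite{LA} observed that gradient methods are expensive in this setting. One gradient of the global utility involves the effect of every action on every node, which is $N^{2}$ numbers. They proposed that the nodes perturb their actions and exchange only their observed utilities, which is $N$ numbers per timeslot. This lowers the cost of an iteration, but many iterations are needed. The present paper asks for the least \emph{total} amount of information with which the optimum can be found.

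Four features make this question difficult: \emph{i}) the local gradients cancel at the optimum, so a sample of a few nodes says little about their sum; \emph{ii}) without smoothness, the local gradients keep changing as the actions converge, so old reports do not predict new ones; \emph{iii}) without a bound on the condition number, the known methods need of the order of $N$ global gradients, that is, $N^{3}$ numbers; \emph{iv}) a node does not know even its own gradient.

We show that the answer is $\widetilde{\Theta}(N^{2})$ bits for all bounded concave local utilities. Here and below, a tilde hides factors polylogarithmic in the size of the problem and in $1/\epsilon$. More precisely, for $N$ nodes and $d$ action variables, we prove the following.
\begin{itemize}
\item A broadcast protocol reaches accuracy $\epsilon$ with $\widetilde{O}(Nd+d^{2})$ bits and $\mathrm{poly}(N,d)\,\widetilde{O}(\epsilon^{-2})$ timeslots (Theorem~\ref{thm:main}).
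\item The same number of bits suffices, with polynomially many timeslots, when every message has a single recipient and only one node ever knows the joint action (Theorem~\ref{thm:p2p}).
\item In the model of \cite{LA}, where $d=N$, every protocol needs $\Omega(N^{2}\log(1/\epsilon))$ bits, however long it runs (Theorem~\ref{thm:lower}).
\end{itemize}

The upper bounds rest on a dichotomy. Each node publishes, only polylogarithmically often, an average of its past gradients. If the current gradients are close to these averages, the report of one random node gives a good estimate of the global gradient. If they are far from the averages, concavity implies that the report of one random node gives an almost valid cutting plane. In both cases, one report can replace $N$.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} states the model, and Section~\ref{sec:examples} gives two examples. Section~\ref{sec:algo} presents the broadcast protocol, Section~\ref{sec:p2p} its point-to-point version, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

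\section{Related Work}\label{sec:related}

The algorithm of \cite{LA} belongs to the family of one-measurement perturbation methods \cite{Spall,FKM}. For a smooth and strongly concave global utility, its mean squared error after $k$ timeslots is $O(k^{-1/2})$. It was extended to networks with sparse activity in \cite{LAZ}. Tang, Ren and Li \cite{TRL} treat multi-hop networks, and need of the order of $\epsilon^{-3}$ or $\epsilon^{-4}$ iterations for noisy smooth concave problems. These methods communicate at every iteration, so their total exchange is polynomial in $1/\epsilon$.

For a single decision maker, $\mathrm{poly}(d)\,\widetilde{O}(\epsilon^{-2})$ noisy observations suffice for any concave function \cite{AFHKR,BEL,LG}; see \cite{BJLR} for recent bounds. Running such a method on the global utility costs $N$ reports per evaluation. The number of evaluations needed can be nearly quadratic in $d$ even without noise \cite{Kerger}, so this route leads to about $Nd^{2}$ reports.

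The bit complexity of convex optimization was introduced by Tsitsiklis and Luo \cite{TL}, for two parties that know their functions. Their quantized center-of-gravity method extends to $N$ parties at a cost of $\widetilde{O}(Nd^{2})$ bits. Vempala, Wang and Woodruff \cite{VWW} and Ghadiri \emph{et al.} \cite{GLPSWY} studied the multiparty problem in the broadcast (blackboard) and point-to-point models. At high accuracy, \cite{GLPSWY} obtains about $Nd+d^{2}$ words for least squares and $Nd^{1.5}+d^{2}$ words for well-conditioned linear programs. For a sum of nonsmooth convex functions of $d_{i}$ variables each, it obtains about $\sum_{i}d_{i}^{2}$ words, which is again $Nd^{2}$ when every function depends on every variable. To our knowledge, this was the best bound for general convex functions. Methods that compress gradient differences \cite{DIANA,ADIANA} converge linearly under smoothness and strong convexity, at a cost polynomial in the condition number.

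Lower bounds of order $Nd$ are known for quadratic optimization by message passing \cite{KA} and for mean estimation on a blackboard \cite{BGMNW}. Our lower bound is a standard information argument of this kind. What has to be added is an instance in which the actions are useless as a side channel.

Our algorithm borrows several ideas. Periodically refreshed reference gradients come from variance reduction \cite{SVRG,DIANA}. Choosing a client in proportion to the norm of its update appears in \cite{CHR}. Playing the mean of an exponentially weighted density is a standard method of online optimization \cite{BE}. Making progress from a few sampled constraints is the idea of Clarkson's algorithm \cite{Clarkson}. Averaged tangent planes are a limiting case of the surrogate functions of \cite{BEL,LG}. The new elements are the dichotomy in Lemma~\ref{lem:drift}, which makes variance reduction converge linearly with no smoothness and no condition number, the estimator in Lemma~\ref{lem:measure}, and the use of the physical system in Section~\ref{sec:p2p}.

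\section{System Model}\label{sec:model}

We write $\Vert\cdot\Vert$ for the Euclidean norm, $\mathbb{B}$ for its unit ball, and $z_{+}=\max\{z,0\}$. For an accuracy $\epsilon\in(0,1)$, we put $\Lambda=\log_{2}(4Nd/\epsilon)$.

\subsection{Problem formulation}

There are $N$ nodes and $d$ action variables, and each variable is controlled by one node. The model of \cite{LA} has $d=N$, with node $i$ in control of $a_{i}$. The joint action must stay in $\A=[-1,1]^{d}$. If the action in timeslot $k$ is $a_{k}$, node $i$ observes only
\[
\widetilde{u}_{i,k}=u_{i}(a_{k})+\eta_{i,k}.
\]
Here $u_{i}$ is the unknown local utility, averaged over the state of the environment. The term $\eta_{i,k}$ contains both the effect of that state and the measurement noise. The global utility is $F=\sum_{i}u_{i}$, with a maximizer $a^{*}$ and maximum $F^{*}$.

In a \emph{broadcast protocol}, every message is heard by all nodes and is counted once. The nodes may use private randomness and a common source of fresh randomness. As usual, the sender, time and length of each message, and the stopping time, are determined by the earlier messages and the common randomness. Silence therefore carries no free information. A \emph{point-to-point protocol} is the special case in which each message is read by one recipient. Local memory and computation are not charged.

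When the protocol stops, each node fixes the variables that it controls. If $\widehat{a}$ is the resulting action, the \emph{error} is $F^{*}-\E F(\widehat{a})$.

\subsection{Basic assumptions}

\begin{itemize}
\item \emph{A1}. (local utilities) Each $u_{i}$ is concave and continuous on $\A$, and $|u_{i}|\leq1$.
\item \emph{A2}. (noise) Given the past and the current action, $\eta_{i,k}$ has mean zero and variance at most $1$.
\end{itemize}
The bounds equal to $1$ only fix the units. The noise may be correlated across nodes. We do not assume differentiability, a Lipschitz constant, strong concavity, or an interior optimum. On the other hand, \emph{A1} requires each local utility to be concave, whereas \cite{LA} requires this only of the sum.

\section{Motivating Examples}\label{sec:examples}

The first example is the sum-rate problem of \cite{LA}. Transmitter $i$ uses power $e^{a_{i}}$, the channel gains $G_{ji}$ are random, and
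\[
u_{i}(a)=\E\log\frac{G_{ii}e^{a_{i}}}{\sigma^{2}+\sum_{j\neq i}G_{ji}e^{a_{j}}}-\kappa e^{a_{i}}.
\]
This function is concave and depends on all $N$ actions. When $\sigma^{2}$ and $\kappa$ are small, scaling all powers together has almost no effect, so the problem is badly conditioned. Capping each rate at the demand of its user preserves concavity but can destroy smoothness. After rescaling, \emph{A1} covers both versions.

The second example shows the obstacle to saving communication. Let
\[
u_{i}(a)=\ip{b_{i}}{a}-|\ip{c_{i}}{a}-\theta_{i}|.
\]
At the optimum, typically $d$ of the absolute values vanish. Each of these nodes has two very different gradients in every neighborhood of $a^{*}$. A gradient reported at an earlier point is therefore a poor reference, however close that point is. An \emph{average} of past tangent planes behaves better: it is an affine upper bound on $u_{i}$, and it can be nearly tight at $a^{*}$. This is the only property of the references that we use.

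\section{Distributed Optimization Algorithm Using Selective Reporting}\label{sec:algo}

\subsection{Algorithm}

Linear images of log-concave distributions are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ satisfies $\PP(|Y|>z)\leq e^{1-z}$ \cite{LV}. Together with H\"older's inequality, this gives absolute constants $c_{0}\in(0,1)$ and $C_{0}\geq1$ such that
\begin{equation}
\E Y_{+}\geq c_{0},\qquad\E\big[(1+Y^{2})e^{|Y|/2}\big]\leq C_{0}.\label{eq:lc}
\end{equation}
Put $M=12/c_{0}$, $C_{1}=5+4C_{0}$ and $C_{2}=(2+3M)(1+C_{1})$. The parameters of the algorithm are
\begin{gather*}
J=\Big\lceil\log_{2}\frac{8N}{\epsilon}\Big\rceil,\quad\beta=\frac{1}{4C_{2}J},\quad\gamma=\frac{\beta}{2d},\quad\xi=\frac{\beta\epsilon}{4N},\\
H=d\ln\frac{2}{\xi},\quad n=\Big\lceil\frac{H}{\beta^{2}}\Big\rceil,\quad D=(4d+2)\Big(\frac{H}{\beta}+\ln C_{0}\Big).
\end{gather*}
Note that $J=O(\Lambda)$, $n=O(d\Lambda^{3})$ and $\beta\leq\min\{c_{0},1/4\}$.

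A run consists of $J$ phases of $n$ steps. During a phase, the nodes share a convex body $\K\subseteq\A$, a target $\Delta$, and reference gradients $\lambda_{1},\ldots,\lambda_{N}$ with sum $\lambda$. At step $t$ they also share a log-concave density $w_{t}$ on $\K$. Let $x_{t}$ be its mean and $\B_{t}$ the symmetric square root of its covariance matrix. Define
\begin{gather*}
\Vert b\Vert_{t}=\Vert\B_{t}b\Vert,\qquad\mathcal{E}_{t}=x_{t}+D\B_{t}\mathbb{B},\\
|b|_{\K}=\max_{y,y'\in\K}\ip{b}{y-y'}.
\end{gather*}

At each step, node $i$ forms a gradient estimate $g_{i}$ as described in Section~\ref{sec:estimate}. Its \emph{deviation} is $h_{i}=g_{i}-\lambda_{i}$. It announces only a score $s_{i}>0$ that approximates $\Vert h_{i}\Vert_{t}$. Let
\[
S=\sum_{i}s_{i},\qquad W=S+\Vert\lambda\Vert_{t}.
\]
One node $I$ is drawn with $\PP(I=i)=s_{i}/S$ and reports $g_{I}$. All nodes can then compute $\widehat{h}=(S/s_{I})h_{I}$.

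Write $v=x_{t}-y$. If $W\leq M\Delta$, the step is an \emph{ascent step}, and we set
\begin{equation}
\psi_{t}(y)=\frac{\beta}{M\Delta}\ip{\lambda+\widehat{h}}{v}.\label{eq:ascent}
\end{equation}
Otherwise it is a \emph{cutting step}, and we set
\begin{equation}
\psi_{t}(y)=\frac{\beta}{W}\Big(\ip{\lambda}{v}_{+}+\ip{\widehat{h}}{v}+\ip{\widehat{h}}{v}_{+}\Big).\label{eq:cut}
\end{equation}
In both cases $\psi_{t}$ is convex, so the next density $w_{t+1}\propto w_{t}e^{-\psi_{t}}$ is log-concave.

\begin{algorithm}[h]
\caption{One run with selective reporting}\label{alg:main}
\begin{enumerate}
\item Set $\K=\A$, $\Delta=2N$, and $\lambda_{i}=0$ for all $i$.
\item Let $w_{0}$ be uniform on $\K$. For $t=0,\ldots,n-1$:
\begin{enumerate}
\item every node $i$ measures $g_{i}$ and sends $s_{i}$;
\item node $I$ is drawn and sends $g_{I}$;
\item $w_{t+1}$ is computed from (\ref{eq:ascent}) or (\ref{eq:cut}).
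\end{enumerate}
\item Let $\K'=\K\cap\bigcap_{t<n}\mathcal{E}_{t}$. If $\K'$ has empty interior or there was no ascent step, stop and output $0$.
\item Let $\overline{x}$ and $\overline{g}_{i}$ be the averages of $x_{t}$ and $g_{i}$ over the ascent steps of this phase. Every node $i$ sends a vector $\lambda_{i}'$ with $|\lambda_{i}'-\overline{g}_{i}|_{\K'}\leq\xi$.
\item Replace $(\K,\lambda_{i},\Delta)$ by $(\K',\lambda_{i}',\Delta/2)$. After $J$ phases, output $\overline{x}$. Otherwise go to 2.
\end{enumerate}
\end{algorithm}

The average $\overline{g}_{i}$ includes the estimates that node $i$ never reported. A phase transmits only $n+N$ vectors and $nN$ scalars.

\subsection{Estimation of the local gradients}\label{sec:estimate}

Call step $t$ \emph{accurate} if, for every $i$, there is an affine function $\tau_{i}\geq u_{i}$ on $\A$ such that
\begin{gather}
\Vert g_{i}-\nabla\tau_{i}\Vert_{t}\leq\xi/(2D),\label{eq:acc1}\\
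\tau_{i}(x_{t})-u_{i}(x_{t})\leq\beta s_{i}+\xi,\label{eq:acc2}\\
\Vert h_{i}\Vert_{t}\leq s_{i}\leq2\Vert h_{i}\Vert_{t}+\xi.\label{eq:acc3}
\end{gather}
The functions $\tau_{i}$ are used only in the analysis, and are fixed before $I$ is drawn. The relative error $\beta s_{i}$ in (\ref{eq:acc2}) allows a perturbation whose amplitude $\gamma$ is not polynomially small in $\epsilon$. This is the source of the $\epsilon^{-2}$ running time.

Let $\Phi\in[-1,1]^{d}$ have density $\rho(\phi)=\prod_{j}\cos^{2}(\pi\phi_{j}/2)$, and put $\zeta=-\nabla\rho/\rho$. Let $\Omega$ be the set of the $2d$ functions $\omega(\phi)=1\pm\phi_{j}$. For $m$ timeslots, the network plays $x_{t}+\gamma\B_{t}\Phi_{k}$, where the $\Phi_{k}$ are common independent copies of $\Phi$. For each $\omega\in\Omega$, node $i$ computes
\begin{equation}
\frac{1}{\gamma m}\sum_{k=1}^{m}\widetilde{u}_{i,k}\big(\omega(\Phi_{k})\zeta(\Phi_{k})-\nabla\omega\big).\label{eq:est}
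\end{equation}
It clips the coordinates to $[-8/\gamma,8/\gamma]$, rounds them toward zero to multiples of $\xi/(4Dd)$, and calls the result $\B_{t}\widehat{g}_{i}^{\,\omega}$. Among these $2d$ estimates, it takes as $g_{i}$ the one \emph{farthest} from $\lambda_{i}$ in the norm $\Vert\cdot\Vert_{t}$. Its score is $s_{i}=\xi(1+\lfloor\Vert h_{i}\Vert_{t}/\xi\rfloor)$.

\begin{lem}\label{lem:measure}
Under A1--A2, all the perturbed actions lie in $\A$. For a suitable $m=N^{3}d^{9}\Lambda^{O(1)}\epsilon^{-2}$, all steps of a run are accurate with probability at least $3/4$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:measure}.
\end{IEEEproof}

\subsection{Convergence results}

Consider the small cube $\Q=(1-\xi/2)a^{*}+(\xi/2)\A$, and let $q$ be the uniform density on it. By concavity, and because $\Delta\geq\epsilon/4$ in every phase,
\begin{equation}
F^{*}-F(y)\leq N\xi\leq\beta\Delta\qquad(y\in\Q).\label{eq:Q}
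\end{equation}
We say that the state $(\K,(\lambda_{i}),\Delta)$ is \emph{valid} if $\Q\subseteq\K$ and there are affine functions $\ell_{i}\geq u_{i}$ on $\A$ with
\begin{equation}
|\lambda_{i}-\nabla\ell_{i}|_{\K}\leq2\xi\ \ \text{for all }i,\qquad\sum_{i}\E_{q}(\ell_{i}-u_{i})\leq\Delta.\label{eq:valid}
\end{equation}
The initial state is valid, with $\ell_{i}=1$. Validity asks the $\ell_{i}$ to be nearly tight only near the unknown optimum. It does not ask $\lambda_{i}$ to be close to the current gradient.

We follow the divergence $\Psi_{t}=\E_{q}\ln(q/w_{t})\geq0$. In a valid state, $\Psi_{0}\leq H$. For an accurate step, define $Z_{t}=1$ if it is a cutting step, and
\begin{equation}
Z_{t}=\frac{1}{\Delta}\Big(F^{*}-F(x_{t})+\sum_{i}\E_{q}(\tau_{i}-u_{i})\Big)\geq0\label{eq:Z}
\end{equation}
if it is an ascent step. The next lemma is the dichotomy described in the Introduction.

\begin{lem}\label{lem:drift}
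Suppose that the state is valid, step $t$ is accurate, and $\Psi_{t}\leq H/\beta$. Then $\Q\subseteq\mathcal{E}_{t}$, and the expectation over the reporting node satisfies
\[
\E_{I}\Psi_{t+1}\leq\Psi_{t}-\frac{\beta}{M}Z_{t}+C_{1}\beta^{2}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:drift}.
\end{IEEEproof}

The quantity (\ref{eq:Z}) measures both the quality of the action and the tightness of the new upper bounds. A single phase therefore improves both. Say that a phase \emph{succeeds} if it ends in a valid state with target $\Delta/2$ and $F^{*}-F(\overline{x})\leq\Delta/2$.

\begin{lem}\label{lem:phase}
If a phase starts in a valid state, the probability that all its steps are accurate and it does not succeed is at most $C_{2}\beta$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:phase}.
\end{IEEEproof}

The complete protocol performs $J$ runs, estimates the global utility of each output, and keeps the best one.

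\begin{thm}\label{thm:main}
Under A1--A2, for every $\epsilon\in(0,1)$ this broadcast protocol has error at most $\epsilon$. On every execution it exchanges
\[
O\big((Nd+d^{2})\Lambda^{6}\big)
\]
bits and lasts at most $N^{3}d^{10}\Lambda^{O(1)}\epsilon^{-2}$ timeslots.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The order $\epsilon^{-2}$ cannot be improved, even with free communication. A single node with Gaussian noise needs that many observations to distinguish $u(a)=2\epsilon a$ from $u(a)=-2\epsilon a$.

All the actions played in this protocol are public. A party that knows its own function can therefore simulate its observations, and no physical system is needed. This gives the following result for the problem of \cite{TL,VWW,GLPSWY}.

\begin{cor}\label{cor:blackboard}
Suppose that each of $N$ parties holds a continuous convex function from $[-1,1]^{d}$ to $[-1,1]$. In the public-coin blackboard model, they can minimize the sum to expected error $\epsilon$ with $O((Nd+d^{2})\Lambda^{6})$ bits.
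\end{cor}

\begin{remark}
In \cite{LA}, a message may reach each node only with probability $p$, independently over time. If $p$ is known, every message can be repeated $O(\Lambda/p)$ times. All messages are then delivered except with probability $\epsilon/(8N)$, which adds at most $\epsilon/4$ to the error. The total exchange becomes $\widetilde{O}((Nd+d^{2})/p)$.
\end{remark}

\section{Optimization Algorithm without Information on the Actions of Other Nodes}\label{sec:p2p}

Over point-to-point links, delivering each report to all nodes would multiply the cost by $N$ and cancel the gain. We therefore let node $1$ alone maintain $w_{t}$. It sends each coordinate of $x_{t}$ only to the node that controls it.

The difficulty is the score. Node $i$ knows $h_{i}$ and node $1$ knows $\B_{t}$, while the score depends on both. A few inner products of $h_{i}$ with random vectors of covariance $\B_{t}^{2}$ would suffice. However, sending even one such vector to every node costs $Nd$ numbers per step.

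The physical system can compute these inner products. Node $1$ sends each coordinate of the random vector to its controller, and the network moves slightly in that direction. Every node then reads its own directional derivative from the change in its utility, without knowing the direction. The inner product with $\lambda_{i}$ is measured in the same way, by revisiting the actions of the previous phase. This needs no messages, because the controllers remember their own coordinates.

\begin{thm}\label{thm:p2p}
Under A1--A2, for every $\epsilon\in(0,1)$ there is a point-to-point protocol with error at most $\epsilon$ that exchanges $O((Nd+d^{2})\Lambda^{7})$ bits and lasts $\mathrm{poly}(N,d,1/\epsilon)$ timeslots. It uses no common randomness. A node other than node $1$ is never sent a coordinate that it does not control, and it sends only quantized linear combinations of its own observed utilities.
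\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:p2p}.
\end{IEEEproof}

\section{Minimum Informational Exchange}\label{sec:lower}

Section~\ref{sec:p2p} shows that actions can carry useful information at no cost in bits. A lower bound must allow for this. Information carried by an action flows from its controller to the nodes that it affects. We use an instance in which all the missing information has to flow the other way.

\begin{thm}\label{thm:lower}
Let $d=N\geq2$, with node $i$ in control of $a_{i}$. A broadcast protocol that has error at most $\epsilon$ on all instances satisfying A1--A2 must exchange at least
\[
\frac{1}{2}\Big\lfloor\frac{N^{2}}{4}\Big\rfloor\log_{2}\frac{1}{70\epsilon}
\]
bits in the worst case. This holds with unlimited time, without noise, and when $F(a)=F^{*}-\Vert a-a^{*}\Vert^{2}/8$.

In the setting of Corollary~\ref{cor:blackboard}, for any $N$ and $d$, at least $\frac{1}{2}(N-1)d\log_{2}\frac{1}{70\epsilon}$ bits are needed.
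\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

For $\epsilon\leq1/140$, the minimum exchange in the model of \cite{LA} with concave local utilities is therefore $\widetilde{\Theta}(N^{2})$, with or without broadcast. The blackboard complexity of convex optimization is $\widetilde{\Theta}(Nd)$ whenever $N\geq\max\{d,2\}$. In both settings, an arbitrary nonsmooth problem needs, up to logarithms, no more communication than a perfectly conditioned quadratic one.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to logarithmic factors, the total information that $N$ coupled nodes must exchange to maximize a sum of concave utilities from noisy observations. It is the cost of one exchange of local gradients. With broadcast, it is compatible with the optimal dependence of the running time on the accuracy.

The result identifies a fundamental limit and is not a practical design. The polynomial factor in the running time is large, and we have not bounded the local computation, which includes the moments of a log-concave density. We have not shown that the term $d^{2}$ is necessary when $d\gg N$. We also do not know whether $\widetilde{O}(N^{2})$ bits suffice when only the sum of the utilities is concave.

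\appendix

\subsection{Proof of Lemma~\ref{lem:measure}}\label{app:measure}

Fix a step and a node, and write $x$, $\B$, $u$ for $x_{t}$, $\B_{t}$, $u_{i}$.

\subsubsection{Feasibility}
By (\ref{eq:lc}), for every vector $b$,
\[
\max_{y\in\K}\ip{b}{y-x}\geq\E_{w_{t}}\ip{b}{y-x}_{+}\geq c_{0}\Vert b\Vert_{t}.
\]
Hence $x+c_{0}\B\mathbb{B}\subseteq\K$. Since $\gamma\sqrt{d}\leq c_{0}/2$, the point $X=x+\gamma\B\Phi$ ranges over a compact subset of the interior of $\A$. On that subset $u$ is Lipschitz and almost everywhere differentiable.

\subsubsection{The affine upper bounds}
Every $\omega\in\Omega$ satisfies $0\leq\omega\leq2$ and $\E\omega(\Phi)=1$. Thus
\[
\tau^{\omega}(y)=\E\big[\omega(\Phi)\big(u(X)+\ip{\nabla u(X)}{y-X}\big)\big]
\]
is an average of tangent planes, and $\tau^{\omega}\geq u$ on $\A$. Its gradient is $g^{\omega}=\E[\omega(\Phi)\nabla u(X)]$.

The variable $R=u(X)+\ip{\nabla u(X)}{x-X}-u(x)$ is nonnegative, so
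\[
\tau^{\omega}(x)-u(x)=\E[\omega(\Phi)R]\leq2\E R.
\]
Jensen's inequality gives $\E u(X)\leq u(x)$. Therefore
\begin{align*}
\E R & \leq-\gamma\sum_{j}\E\big[\Phi_{j}(\B\nabla u(X))_{j}\big]\\
 & =\frac{\gamma}{2}\sum_{j}\big(\B(g^{1-\phi_{j}}-g^{1+\phi_{j}})\big)_{j}\\
 & \leq\gamma d\max_{\omega'\in\Omega}\Vert g^{\omega'}-\lambda_{i}\Vert_{t}.
\end{align*}
As $2\gamma d=\beta$, we obtain for every $\omega\in\Omega$
\begin{equation}
\tau^{\omega}(x)-u(x)\leq\beta\max_{\omega'\in\Omega}\Vert g^{\omega'}-\lambda_{i}\Vert_{t}.\label{eq:gap}
\end{equation}

\subsubsection{Estimation error}
The density $\rho$ vanishes on the boundary of its cube. Integration by parts gives
\[
\gamma\B g^{\omega}=\E\big[u(X)\big(\omega(\Phi)\zeta(\Phi)-\nabla\omega\big)\big].
\]
We have $\zeta_{j}(\phi)=\pi\tan(\pi\phi_{j}/2)$ and $\E\zeta_{j}(\Phi)^{2}=\pi^{2}$. The coordinates of $\B g^{\omega}$ are thus at most $(2\pi+1)/\gamma\leq8/\gamma$ in absolute value, and clipping cannot increase the error. Rounding adds at most $\xi/(4D)$.

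By \emph{A2}, the error of (\ref{eq:est}) is an average of martingale differences, with mean square $O(d/(\gamma^{2}m))$. A run forms at most $2dNnJ$ such estimates. By Chebyshev's inequality and a union bound, some
\[
m=O\Big(\frac{NnJd^{2}D^{2}}{\gamma^{2}\xi^{2}}\Big)=N^{3}d^{9}\Lambda^{O(1)}\epsilon^{-2}
\]
ensures, with probability at least $3/4$, that all of them satisfy $\Vert\widehat{g}_{i}^{\,\omega}-g^{\omega}\Vert_{t}\leq\xi/(2D)$.

On this event, take $\tau_{i}=\tau^{\omega}$ for the weight $\omega$ chosen by node $i$. Then (\ref{eq:acc1}) holds. Since the farthest estimate was chosen, the maximum in (\ref{eq:gap}) is at most $\Vert h_{i}\Vert_{t}+\xi\leq s_{i}+\xi$, which gives (\ref{eq:acc2}). Finally, (\ref{eq:acc3}) follows from the definition of $s_{i}$.

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

\subsubsection{The inclusion}
Let $\Vert b\Vert_{t}=1$ and $Y(y)=\ip{b}{y-x_{t}}$. The variational inequality for the divergence and (\ref{eq:lc}) give
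\[
\tfrac{1}{2}\E_{q}|Y|\leq\Psi_{t}+\ln\E_{w_{t}}e^{|Y|/2}\leq H/\beta+\ln C_{0}.
\]
Parametrize $\Q$ affinely by $z\in[-1,1]^{d}$, and write $Y=e_{0}+\sum_{j}e_{j}z_{j}$. Then
\[
|e_{0}|=|\E_{q}Y|,\qquad|e_{j}|=2\big|\E_{q}[Y\operatorname{sign}z_{j}]\big|.
\]
Hence $\max_{\Q}|Y|\leq(2d+1)\E_{q}|Y|\leq D$. Since $b$ was arbitrary, $\Q\subseteq\mathcal{E}_{t}$.

\subsubsection{Change of the divergence}
The update of the density gives
\[
\Psi_{t+1}-\Psi_{t}=\E_{q}\psi_{t}+\ln\E_{w_{t}}e^{-\psi_{t}}.
\]
By (\ref{eq:acc3}), $\Vert\widehat{h}\Vert_{t}\leq S$. In both kinds of step, we therefore have $|\psi_{t}|\leq\sum_{l}|\ip{b_{l}}{v}|$ for two vectors $b_{1},b_{2}$ with
\[
\theta:=\Vert b_{1}\Vert_{t}+\Vert b_{2}\Vert_{t}\leq2\beta\leq1/2.
\]
The function $z^{2}e^{z}$ is convex and increasing on $[0,\infty)$. Jensen's inequality with weights $\Vert b_{l}\Vert_{t}/\theta$, followed by (\ref{eq:lc}), gives $\E_{w_{t}}[\psi_{t}^{2}e^{|\psi_{t}|}]\leq C_{0}\theta^{2}$. Using $e^{-z}\leq1-z+z^{2}e^{|z|}$ and $\ln(1+z)\leq z$, we get
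\begin{equation}
\Psi_{t+1}-\Psi_{t}\leq\E_{q}\psi_{t}-\E_{w_{t}}\psi_{t}+4C_{0}\beta^{2}.\label{eq:change}
\end{equation}
We shall also use that, for any positively homogeneous function $\varphi$,
\begin{equation}
\E_{I}\varphi(\widehat{h})=\sum_{i}\varphi(h_{i}).\label{eq:unbiased}
\end{equation}

\subsubsection{Two consequences of concavity}
Let $y\in\Q$ and $v=x_{t}-y$. Since $y\in\mathcal{E}_{t}$, (\ref{eq:acc1}) gives $|\ip{g_{i}-\nabla\tau_{i}}{v}|\leq\xi$. Since $x_{t},y\in\K$, (\ref{eq:valid}) gives $|\ip{\lambda_{i}-\nabla\ell_{i}}{v}|\leq2\xi$. Now use $\ell_{i}(x_{t})\geq u_{i}(x_{t})$, $\tau_{i}(y)\geq u_{i}(y)$ and (\ref{eq:acc2}):
\begin{align*}
\ip{h_{i}}{v} & \leq(\tau_{i}-\ell_{i})(x_{t})+(\ell_{i}-\tau_{i})(y)+3\xi\\
 & \leq\beta s_{i}+4\xi+(\ell_{i}-u_{i})(y).
\end{align*}
The last expression is nonnegative, so it also bounds the positive part. By (\ref{eq:Q}) and (\ref{eq:valid}),
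\begin{equation}
\E_{q}\sum_{i}\ip{h_{i}}{v}_{+}\leq\Delta+\beta S+4\beta\Delta.\label{eq:key}
\end{equation}
There is no cancellation between nodes in (\ref{eq:key}). This is why a single large deviation can serve as a cut.

Next, let $g=\sum_{i}g_{i}=\lambda+\sum_{i}h_{i}$ and $\tau=\sum_{i}\tau_{i}$. By (\ref{eq:acc2}) and (\ref{eq:Q}),
\begin{align}
\ip{g}{v} & \leq\tau(x_{t})-\tau(y)+N\xi\nonumber\\
 & \leq F(x_{t})-\tau(y)+\beta S+2N\xi\nonumber\\
 & \leq-\big(F^{*}-F(x_{t})\big)-(\tau-F)(y)\nonumber\\
 & \qquad+\beta S+3\beta\Delta.\label{eq:global}
\end{align}
In particular, $\ip{g}{v}_{+}\leq\beta S+3\beta\Delta$.

\subsubsection{Ascent step}
Here $\E_{w_{t}}\psi_{t}=0$, because $x_{t}$ is the mean of $w_{t}$. Also $S\leq M\Delta$ and $M\geq12$. By (\ref{eq:unbiased}) and (\ref{eq:global}),
\[
\E_{I}\E_{q}\psi_{t}=\frac{\beta}{M\Delta}\E_{q}\ip{g}{v}\leq-\frac{\beta}{M}Z_{t}+2\beta^{2}.
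\]
The claim follows from (\ref{eq:change}).

\subsubsection{Cutting step}
Observe that
\begin{align*}
\ip{\lambda}{v}_{+}+\sum_{i}\ip{h_{i}}{v} & =\max\Big\{\ip{g}{v},\sum_{i}\ip{h_{i}}{v}\Big\}\\
 & \leq\ip{g}{v}_{+}+\sum_{i}\ip{h_{i}}{v}_{+}.
\end{align*}
We have $W>M\Delta$ and $W\geq S$. Hence (\ref{eq:unbiased})--(\ref{eq:global}) give
\[
\E_{I}\E_{q}\psi_{t}\leq\frac{\beta}{W}\big(2\Delta+3\beta S+11\beta\Delta\big)\leq\frac{2\beta}{M}+4\beta^{2}.
\]
On the other hand, (\ref{eq:lc}), (\ref{eq:unbiased}) and (\ref{eq:acc3}) give
\begin{align*}
\E_{I}\E_{w_{t}}\psi_{t} & \geq\frac{c_{0}\beta}{W}\Big(\Vert\lambda\Vert_{t}+\sum_{i}\Vert h_{i}\Vert_{t}\Big)\\
 & \geq\frac{c_{0}\beta}{2W}(W-N\xi)\geq\frac{6\beta}{M}-\beta^{2}.
\end{align*}
By (\ref{eq:change}), the expected change of $\Psi_{t}$ is at most $-4\beta/M+C_{1}\beta^{2}$. Since $Z_{t}=1$, this proves the claim.

\subsection{Proof of Lemma~\ref{lem:phase}}\label{app:phase}

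Condition on the history before the phase. Let $\nu$ be the first $t<n$ such that step $t$ is not accurate or $\Psi_{t}>H/\beta$, and let $\nu=n$ if there is none. The event $\{t<\nu\}$ is determined before the reporting node of step $t$ is drawn. Summing Lemma~\ref{lem:drift} over $t<\nu$ gives
\[
\E\Psi_{\nu}+\frac{\beta}{M}\E\sum_{t<\nu}Z_{t}\leq H+C_{1}\beta^{2}n\leq(1+C_{1})\beta^{2}n.
\]
Both terms on the left are nonnegative, and $\beta^{2}n\leq2H$. By Markov's inequality,
\begin{align*}
\PP(\Psi_{\nu}>H/\beta) & \leq2(1+C_{1})\beta,\\
\PP\Big(\sum_{t<\nu}Z_{t}>n/3\Big) & \leq3M(1+C_{1})\beta.
\end{align*}
These bounds add up to $C_{2}\beta$. Suppose that neither event occurs and that all steps are accurate. We show that the phase succeeds.

First, $\nu=n$. By Lemma~\ref{lem:drift}, $\Q\subseteq\mathcal{E}_{t}$ for all $t<n$, so $\Q\subseteq\K'$. Next, there are at most $n/3$ cutting steps, hence at least $2n/3$ ascent steps. The run therefore does not stop, and the average of $Z_{t}$ over the ascent steps is at most $1/2$.

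Let $\ell_{i}'$ be the average of the functions $\tau_{i}$ over the ascent steps. It is affine and $\ell_{i}'\geq u_{i}$. By (\ref{eq:Z}) and the concavity of $F$,
\[
F^{*}-F(\overline{x})+\sum_{i}\E_{q}(\ell_{i}'-u_{i})\leq\Delta/2.
\]
Finally, $\K'\subseteq\mathcal{E}_{t}$ implies
\begin{equation}
|b|_{\K'}\leq2D\Vert b\Vert_{t}\qquad\text{for all }b\text{ and all }t<n.\label{eq:norms}
\end{equation}
With (\ref{eq:acc1}), this gives $|\overline{g}_{i}-\nabla\ell_{i}'|_{\K'}\leq\xi$. Hence $|\lambda_{i}'-\nabla\ell_{i}'|_{\K'}\leq2\xi$, and the new state is valid.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Error}
Apply Lemma~\ref{lem:phase} to the first phase that does not succeed, and use Lemma~\ref{lem:measure}. Whatever happened in earlier runs, a run fails with probability at most $JC_{2}\beta+1/4=1/2$. A successful run has a gap of at most $2N2^{-J}\leq\epsilon/4$, and every gap is at most $2N$. The smallest gap among the $J$ outputs thus has expectation at most $\epsilon/4+2N2^{-J}\leq\epsilon/2$.

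The network plays each output for $O(JN^{2}\epsilon^{-2})$ timeslots. Each node sends its average observation, clipped to $[-1,1]$ and rounded to $O(\Lambda)$ bits. With suitable constants, each resulting estimate of $F$ has mean squared error at most $\epsilon^{2}/(64J)$. The largest of the $J$ absolute errors then has expectation at most $\epsilon/8$. Choosing the output with the highest estimate gives an error of at most $\epsilon/2+2\epsilon/8=3\epsilon/4$.

\subsubsection{Bits}
By construction, $\B_{t}g_{i}$ is described by $O(d\Lambda)$ bits, and $\Vert g_{i}\Vert_{t}\leq8\sqrt{d}/\gamma$. Inequality (\ref{eq:norms}) holds on every execution, so
\[
|\overline{g}_{i}|_{\K'}\leq P:=16D\sqrt{d}/\gamma.
\]
The ball of radius $P$ in the public norm $|\cdot|_{\K'}$ contains a $\xi$-net of at most $(3P/\xi)^{d}$ points. Node $i$ sends the nearest one as $\lambda_{i}'$, using $O(d\Lambda)$ bits. In every phase, $\Vert\lambda_{i}\Vert_{t}\leq|\lambda_{i}|_{\K}\leq P$, so a score takes $O(\Lambda)$ bits.

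A phase therefore costs $O(n(N+d)\Lambda+Nd\Lambda)$ bits. There are at most $J^{2}$ phases, and $n=O(d\Lambda^{3})$. The total is $O((Nd+d^{2})\Lambda^{6})$, which also covers the final selection.

\subsubsection{Timeslots}
The runs take at most $J^{2}nm=N^{3}d^{10}\Lambda^{O(1)}\epsilon^{-2}$ timeslots. This bound also covers the final selection, and it remains true if a timeslot can carry only one bit.

\subsection{Proof of Theorem~\ref{thm:p2p}}\label{app:p2p}

In this proof, ``polynomial'' means polynomial in $Nd/\epsilon$. Lemmas~\ref{lem:drift} and~\ref{lem:phase} use the measurements only through (\ref{eq:acc1})--(\ref{eq:acc3}). It is therefore enough to give another way of meeting these conditions.

\subsubsection{Smoothing}
Let $\delta=\epsilon/(8N)$. For $y\in(1+\delta)\A$, define
\[
\overline{u}_{i}(y)=\E\,u_{i}\big((1-2\delta)y+\delta\Phi\big),\qquad\overline{F}=\sum_{i}\overline{u}_{i}.
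\]
The argument of $u_{i}$ lies in $\A$, and $\overline{u}_{i}$ satisfies \emph{A1}. For $y\in\A$, concavity gives
\[
F(y)-\epsilon/2\leq\overline{F}(y)\leq F\big((1-2\delta)y\big).
\]
It suffices to maximize $\overline{F}$ on $\A$ with error $\epsilon/2$ and to multiply the result by $1-2\delta$. We use Algorithm~\ref{alg:main} with the parameters for accuracy $\epsilon/2$.

Extended by zero, $\rho$ has a Lipschitz gradient, and each of its partial derivatives of order at most two has $L^{1}$ norm $O(1)$. Hence $\nabla\overline{u}_{i}$ has norm $O(\sqrt{d}/\delta)$ and is $O(d/\delta^{2})$-Lipschitz.

\subsubsection{Measuring a directional derivative}
Suppose that each controller knows its own coordinates of a point $y\in\A$ and of a vector $b$ with $\Vert b\Vert\leq2d$. The coordinates of $\Phi$ are independent, so the controllers can draw them privately. By averaging its observations, every node $i$ can estimate
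\[
\big(\overline{u}_{i}(y+\theta b)-\overline{u}_{i}(y)\big)/\theta
\]
for a prescribed $\theta\leq\delta/(2d)$. This quotient differs from $\ip{\nabla\overline{u}_{i}(y)}{b}$ by $O(\theta d^{3}/\delta^{2})$.

Choose $\theta$ inverse polynomial and apply Chebyshev's inequality. In polynomially many timeslots, all nodes obtain their directional derivatives with any prescribed inverse polynomial error and failure probability. By the bounds on $\nabla\overline{u}_{i}$, it is enough that the coordinates of $y$ and $b$ be known to $O(\Lambda)$ bits. The estimates can be clipped and rounded to $O(\Lambda)$ bits.

\subsubsection{One step}
Node $1$ holds $\K$, $w_{t}$ and the $\lambda_{i}$. It draws $r=O(\Lambda)$ independent uniform vectors $z_{l}\in\{-1,1\}^{d}$ and puts $b_{l}=\B_{t}z_{l}$, so that $\Vert b_{l}\Vert\leq2d$. It sends each coordinate of $x_{t},b_{1},\ldots,b_{r}$ to its controller.

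Node $i$ obtains $g_{i}$ from its directional derivatives at $x_{t}$ along the coordinate axes. Let $\tau_{i}$ be the tangent plane of $\overline{u}_{i}$ at $x_{t}$. Then (\ref{eq:acc2}) is trivial. Since $\Vert b\Vert_{t}\leq|b|_{\A}\leq2\sqrt{d}\Vert b\Vert$, an inverse polynomial measurement error gives (\ref{eq:acc1}).

Let $\mu_{i}$ be the average of $\nabla\overline{u}_{i}$ over the ascent points of the previous phase, with $\mu_{i}=0$ in the first phase. The network measures the derivatives along $b_{l}$ at $x_{t}$ and at all those earlier points. For each $l$, node $i$ reports its resulting estimate of
\[
\ip{\nabla\overline{u}_{i}(x_{t})-\mu_{i}}{b_{l}}=\ip{\B_{t}(\nabla\overline{u}_{i}(x_{t})-\mu_{i})}{z_{l}}.
\]
Let $R_{i}$ be the root mean square of these $r$ reports. Node $1$ sets $s_{i}=1.2R_{i}+\xi/2$.

For a fixed vector $c$, the root mean square of the numbers $\ip{c}{z_{l}}$ lies between $0.9\Vert c\Vert$ and $1.1\Vert c\Vert$, except with probability $2e^{-\Omega(r)}$ \cite{Achlioptas}. At the end of a phase, node $i$ sends as $\lambda_{i}'$ the vector $\overline{g}_{i}$ rounded to $O(\Lambda)$ bits per coordinate, which meets the requirement in Algorithm~\ref{alg:main}. We choose the precisions so that every report has error at most $\xi/10$ and
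\[
\Vert h_{i}-(\nabla\overline{u}_{i}(x_{t})-\mu_{i})\Vert_{t}\leq\xi/10.
\]
Then
\[
0.9\Vert h_{i}\Vert_{t}-0.19\xi\leq R_{i}\leq1.1\Vert h_{i}\Vert_{t}+0.21\xi,
\]
which implies (\ref{eq:acc3}). By a union bound, all steps of a run are accurate with probability at least $3/4$.

Node $1$ draws $I$. It tells each node whether it was drawn and whether the step is an ascent step, and node $I$ sends $g_{I}$. At the end of a phase, node $1$ tells each node whether the run continues.

\subsubsection{Conclusion}
A step costs $O((N+d)\Lambda^{2})$ bits, and the end of a phase costs $O(Nd\Lambda)$ bits. We perform $J$ runs and select among their outputs as in Appendix~\ref{app:main}, with node $1$ distributing the coordinates and collecting the estimates. The error for $\overline{F}$ is at most $3\epsilon/8$ before rounding. Rounding the outputs to $O(\Lambda)$ bits per coordinate adds at most $\epsilon/8$, because $\overline{F}$ has a polynomial Lipschitz constant. The total exchange is $O((Nd+d^{2})\Lambda^{7})$ bits, and the number of timeslots is polynomial.

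\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $n_{1}=\lfloor N/2\rfloor$ and $n_{2}=N-n_{1}$. For $i>n_{1}$ and $j\leq n_{1}$, draw $\theta_{ij}$ independently and uniformly from $[-1,1]$. Put $u_{j}=0$ for $j\leq n_{1}$, and
\[
u_{i}(a)=-\frac{a_{i}^{2}}{8}-\frac{1}{8n_{2}}\sum_{j\leq n_{1}}(a_{j}-\theta_{ij})^{2}\qquad(i>n_{1}).
\]
There is no noise. Then \emph{A1}--\emph{A2} hold, and $F(a)=F^{*}-\Vert a-a^{*}\Vert^{2}/8$. Here $a_{j}^{*}=n_{2}^{-1}\sum_{i}\theta_{ij}$ for $j\leq n_{1}$, and $a_{j}^{*}=0$ otherwise.

Suppose that a protocol has error at most $\epsilon$ and uses at most $L$ bits. By averaging, we can fix all its randomness so that the error, averaged over $\theta$, is at most $\epsilon$. Let $\Pi$ be the transcript. It takes at most $2^{L}$ values.

A node $j\leq n_{1}$ always observes $0$. Its actions and messages are therefore functions of the transcript so far. A node $i>n_{1}$ observes a function of those actions, of its own action, and of $\theta_{i}=(\theta_{ij})_{j}$. By induction on time, its actions and messages are functions of $\theta_{i}$ and the transcript so far. It follows that the set of inputs that produce a given transcript is a product set. Hence the vectors $\theta_{i}$ are independent given $\Pi$.

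Put $V_{ij}=\E\operatorname{Var}(\theta_{ij}\mid\Pi)$, and let $V$ be the average of these $n_{1}n_{2}$ numbers. For $j\leq n_{1}$, the output $\widehat{a}_{j}$ is a function of $\Pi$. By conditional independence,
\[
\epsilon\geq\frac{1}{8}\sum_{j\leq n_{1}}\E\operatorname{Var}(a_{j}^{*}\mid\Pi)=\frac{n_{1}}{8n_{2}}V\geq\frac{V}{16}.
\]
The $\theta_{ij}$ are independent, and the Gaussian law maximizes entropy for a given variance. Writing $\mathrm{I}$ for mutual information in bits, we obtain
\begin{align*}
L\geq\sum_{i,j}\mathrm{I}(\theta_{ij};\Pi) & \geq\sum_{i,j}\frac{1}{2}\log_{2}\frac{2}{\pi eV_{ij}}\\
 & \geq\frac{n_{1}n_{2}}{2}\log_{2}\frac{2}{\pi eV}.
\end{align*}
Since $n_{1}n_{2}=\lfloor N^{2}/4\rfloor$ and $8\pi e<70$, the first claim follows.

For the second claim, let party $1$ hold the zero function and produce the output. Let party $i>1$ hold $\Vert a-\theta_{i}\Vert^{2}/(4d)$, with $\theta_{i}$ uniform on $\A$. The same argument gives $\epsilon\geq V/4$, now with $(N-1)d$ variables $\theta_{ij}$, and the claim follows.

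\end{document}
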